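# On the Delayed Generalization Gap in Continual Learning: Tight Rates and a Transition in Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has moved on to new tasks may still fit the training set of an old task. We determine how much it can nevertheless have forgotten. Consider a one-hidden-layer network of width $m$, with smooth activation and Gaussian initialization, trained by gradient descent on a sequence of tasks with $n$ samples each. Let $\tau$ be the total training time up to the end of task $k$. We prove that after arbitrary later training, the test and training errors of task $k$ differ by $\widetilde O(\sqrt{H/n})$, where $H=\tau\sqrt m$ if $m<\tau^2$ and $H=\tau$ if $m\ge\tau^2$. If the training error is still zero, the test error is $\widetilde O(H/n)$. These bounds hold for all bounded data and do not depend on the number of later tasks, which enters the known stability bound exponentially. Both are tight up to logarithms at all widths outside a polylogarithmic window below $\tau^2$. In our lower bounds the task is first learned perfectly, and the whole gap is then created by plain gradient descent on later tasks fixed in advance. Worst-case test-time forgetting that is invisible on the training set therefore grows with the width, and then drops abruptly.

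## 1 Introduction

### 1.1 Motivation

Forgetting is often measured on old training data. Much of the theory of continual learning bounds exactly this quantity [11, 12], and a learner that stores old samples can monitor it. What matters, however, is the error on fresh samples from the old task. Taheri, Ghosh and Mazumdar [25] named the difference the *delayed generalization gap*. For a one-hidden-layer network trained with step size $\eta$ for $T$ steps on each of $K$ tasks, their stability analysis bounds the expected gap in the loss of task $k$ by a multiple of

$$\frac{\eta T}{n}\exp\Big(\frac{\eta T(K-k+1)}{\sqrt m}\Big). \tag{1}$$

At any fixed width, (1) eventually becomes vacuous as tasks keep arriving. This leaves open a basic question: *if a network is trained indefinitely and still fits an old training set, does it still know the old task?*

The later tasks never see the old samples, but this does not settle the question. The weights may contain traces of those samples that have no effect on the predictions until later training amplifies them. We show that this can happen, and we find its size up to logarithmic factors. It is governed by the training that came before the end of task $k$, through

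$$H(m,\tau)=\begin{cases}\tau\sqrt m,& m<\tau^2,\\ \tau,& m\ge \tau^2,\end{cases}\qquad \tau=k\eta T. \tag{2}$$

One can read $H$ as the number of samples that the weights can hold for later use.

**Techniques and Contributions.** For the upper bound we study the law of the weights over the random initialization. We show that its density is dominated by a family of densities, each built from only $O(H)$ training inputs. This property survives every further operation on the weights. For wide networks, the dominating densities come from running a sparse random version of the training backwards in time.

For the lower bound, earlier training erases the initialization noise in many coordinates, task $k$ writes a faint sketch of its samples there, and later tasks read the sketch out. Our contributions are as follows.

- We bound the delayed gap at every width, for any number of later tasks and any later algorithm (Theorem 2.1).
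- We give matching lower bounds that use only sequential gradient descent and polynomially many later tasks (Theorem 2.2). In particular, test error can rise from $0$ to $0.49$ with no train-time forgetting.
- We deduce that the worst-case gap is not monotone in the width and has a transition near $m=\tau^2$ (Corollary 2.3).
- We obtain bounds free of the later tasks for quadratic networks and for deep networks with all layers trained (Theorem 2.7).

### 1.2 Related Works

The closest work is [25], which builds on stability analyses of shallow networks [22, 26]. Zheng et al. [29] also bound a cross-task gap by stability. Such arguments follow a perturbation through the later updates, so they need assumptions on those updates. The effect of width on forgetting is studied in [15, 19, 27]. Experiments show that fine-tuning can re-expose memorized data [16], and tampered initial weights can be made to capture training samples [13]. Our lower bounds use the standard initialization.

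Clerico et al. [2] derived PAC-Bayes bounds for noiseless gradient descent from the change-of-variables formula. Our Lemma A.1 is a form of their computation, and the appearance of the Ornstein–Uhlenbeck operator in such formulas is classical [3]. Their bounds contain terms evaluated along the trajectory, and their argument that these terms stay bounded for wide networks is partly heuristic. We obtain explicit and tight rates by replacing the Gaussian prior with data-dependent densities. Privacy bounds for wide networks under injected noise appear in [28].

Sample compression [18] and bounded max-information are known to give generalization that is robust to post-processing [4, 5]. We also use Maurey's sampling argument [20], weak-error estimates of the type used for stochastic gradient methods [17], and a bootstrap in the style of Bourgain [1]. The readout in our lower bound is the correlation statistic of one-bit compressed sensing [21] and of tracing attacks [6]. Steering many particles with one control is studied for neural ODEs in [23].

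### Notation

We write $c,C$ for positive absolute constants that may change between occurrences, and $[n]=\{1,\dots,n\}$. A tilde hides logarithmic factors. The standard Gaussian density and measure on weight space are both denoted by $\gamma$. Derivatives of the network are taken in the weights, and $\mathcal L=\Delta-\langle w,\nabla\rangle$.

## 2 Main results

### 2.1 Problem Setup

#### 2.1.1 Sequential gradient descent

The network is

$$\Phi(w,x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\phi(\langle w^i,x\rangle),\qquad w^i\in\mathbb R^d,$$

with fixed signs $a_i$, half of them positive. Task $j$ has $n$ independent samples from a distribution $\mathcal P_j$ on $\{\|x\|\le1\}\times\{\pm1\}$. Its objective $\widehat F_j(w)$ is the average of $f(y\Phi(w,x))$ over these samples. The datasets and the initialization $w_0\sim\gamma$ are independent.

The learner takes $T$ gradient steps of size $\eta\le1/4$ on each task in turn. We write $w(t)$ for the iterate after $t$ steps in total, and $w_j=w(jT)$.

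**Assumption 1.** The activation is $C^4$, and its first four derivatives are bounded by $1$ in absolute value. The loss is $C^2$ with $|f'|,|f''|\le1$.

This includes softplus, tanh and GELU, up to a constant factor. Define the *effort* of step $t$, and the total effort, by

$$\omega_t=\frac\eta n\sum_{(x,y)}\max\{|f'|,|f''|\}\big(y\Phi(w(t),x)\big),\qquad \tau_k=\sum_{t<kT}\omega_t,$$

where the first sum is over the current dataset. Always $\tau_k\le k\eta T$.

#### 2.1.2 Forgetting and the delayed gap

Let $R_k$ and $\widehat R_k$ be the test and training classification errors on task $k$. For $K\ge k$, test-time forgetting, train-time forgetting and the delayed gap are

$$\mathcal F^{\rm ts}_{k,K}=R_k(w_K)-R_k(w_k),\quad \mathcal F^{\rm tr}_{k,K}=\widehat R_k(w_K)-\widehat R_k(w_k),\quad \mathcal F^{\rm gen}_{k,K}=R_k(w_K)-\widehat R_k(w_K).$$

Thus $\mathcal F^{\rm ts}_{k,K}-\mathcal F^{\rm tr}_{k,K}=\mathcal F^{\rm gen}_{k,K}-\mathcal F^{\rm gen}_{k,k}$. For $I\subseteq[k]$, we write $R_I$ and $\widehat R_I$ for the averages over the tasks in $I$.

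A *continuation* is a predictor $h=\mathcal A(w_k,\Xi)$, where $\mathcal A$ is any measurable map and $\Xi$ is independent of $w_0$ and the first $k$ datasets. The network $w_K$ is a continuation for every $K\ge k$. So is the result of training on later tasks with another optimizer, a penalty centered at $w_k$, or added layers.

### 2.2 Tight bounds on the delayed gap

All proofs are in the appendix.

**Theorem 2.1 (Upper bound).** *Let Assumption 1 hold. Fix $k$, a number $\tau\ge1$, a nonempty set $I\subseteq[k]$, a continuation $h$, and $\delta\in(0,1)$. Put*

$$\varepsilon=\frac{H(m,\tau)\log(2kn)+\log(1/\delta)}{n|I|}.$$

*With probability at least $1-\delta$, if $\tau_k\le\tau$ then*

$$|R_I(h)-\widehat R_I(h)|\le C\Big(\sqrt{\widehat R_I(h)\,\varepsilon}+\varepsilon\Big). \tag{3}$$

*The same holds for any evaluation loss with values in $[0,1]$.*

The condition $\tau_k\le\tau$ is automatic for $\tau\ge k\eta T$. With $I=\{k\}$, we get a gap of $\widetilde O(\sqrt{H/n})$, and a test error of $\widetilde O(H/n)$ if the old training set is still fitted. Both rates are attained.

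**Theorem 2.2 (Lower bound).** *Let $\tau=k\eta T$, $\Lambda=\log(nkT)$ and $\varepsilon_*=\min\{1,H(m,\tau)/n\}$. Suppose that $\min\{n,\tau\}\ge\Lambda^4\ge C$, and that $m\le\tau^2/\Lambda^4$ or $m\ge\tau^2$.*

*For each of (a) and (b) below, there are $\phi,f$ satisfying Assumption 1, integers $d,K\le(nkT)^C$, and fixed distributions $\mathcal P_1,\dots,\mathcal P_K$ with the following properties. Every task after the $k$th is a point mass. With probability at least $1-(nkT)^{-2}$, we have $R_k(w_k)=\widehat R_k(w_k)=0$. Moreover:*

*(a) $\mathbb E\,\mathcal F^{\rm gen}_{k,K}\ge c\sqrt{\varepsilon_*}/\Lambda$.*

*(b) With probability at least $1-(nkT)^{-2}$, we have $\widehat R_k(w_K)=0$ and $R_k(w_K)\ge c\,\varepsilon_*/\Lambda^4$. If $2\Lambda^4\le m\le\tau^2/\Lambda^4$ and $\tau\sqrt m\ge2n\Lambda^4$, then $R_k(w_K)\ge0.49$ on this event.*

Applying Theorem 2.1 to $w_k$ and $w_K$ with $\delta=1/n$, and combining it with part (a), gives the following.

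**Corollary 2.3 (Worst-case rate).** *Under the conditions of Theorem 2.2,*

$$\frac{c\sqrt{\varepsilon_*}}{\Lambda}\;\le\;\sup\,\mathbb E\big[\mathcal F^{\rm ts}_{k,K}-\mathcal F^{\rm tr}_{k,K}\big]\;\le\;C\sqrt{\varepsilon_*\Lambda}.$$

*The supremum is over $d$, $K$, the tasks, and all $\phi,f$ satisfying Assumption 1. The same bounds hold for $\sup\mathbb E\,\mathcal F^{\rm gen}_{k,K}$.*

For example, take $\tau=n^{0.6}$ and a constant step size, and ignore logarithms. Fitting the old training set guarantees small test error when $m\ll n^{0.8}$, and again when $m\ge n^{1.2}$. Between these widths it does not.

**Remark 2.4 (Feature learning).** A neuron moves a distance of at most $\tau/\sqrt m$. The transition therefore occurs where neurons can first move a constant distance. Assumption 1 is preserved when $f$ is replaced by $\alpha f(\cdot/\alpha)$ with $\alpha\ge1$, so Theorem 2.1 covers all output scalings from the kernel scaling to the mean-field scaling $\alpha=\sqrt m$. The lower bound for narrow networks uses the linear loss, which is also the loss effectively analyzed in [25]. For a particular loss the rate may be smaller.

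**Remark 2.5 (Past and future tasks).** Bound (1) concerns the surrogate loss. It needs less smoothness, and it can be smaller than (3) when few tasks follow task $k$. For the classification error over an unbounded future, the relevant count is the number of earlier tasks. Theorem 2.2 shows that this dependence is necessary even when $T=1$. For the average over all tasks, the choice $I=[k]$ gives $\varepsilon=\widetilde O(\eta T\sqrt m/n)$ at every width, with only logarithmic dependence on $k$.

**Remark 2.6 (Small training loss and replay).** For the logistic loss, $\tau_k$ is at most $\eta$ times the cumulative training loss. For a first task with a constant tangent-kernel margin, this is polylogarithmic at polylogarithmic width [26]. The proof of Theorem 2.1 also allows each step to use any mini-batch of the $kn$ samples, provided the indices are chosen independently of the data and the initialization. This covers stochastic gradient descent and replay.

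### 2.3 Quadratic and deep networks

The quadratic activation studied in [25] is not Lipschitz and needs a separate statement. We also consider networks with $L$ hidden layers of width $m$:

$$z_1=W_1x,\qquad z_{l+1}=W_{l+1}\phi(z_l)/\sqrt m,\qquad \Phi=z_{L+1}\in\mathbb R .$$

Here all weights start as independent standard Gaussians, and all are trained.

**Theorem 2.7.** *Let $f$ be as in Assumption 1, let $\tau=k\eta T\ge1$, and let $\Lambda_\delta=\log(2nkT/\delta)$. For every continuation, (3) holds with probability at least $1-\delta$ in each of the following cases.*

*(i) The network has one hidden layer and $\phi(z)=z^2/2$. The loss is convex and nonnegative with $f(0)\le1$. Also $\eta\le1/16$ and $m\ge C(\tau+\Lambda_\delta)$. In this case $\varepsilon=(\tau+\log(1/\delta))/(n|I|)$.*

*(ii) The network has $L$ hidden layers, and $\phi\in C^2$ satisfies $|\phi(0)|,|\phi'|,|\phi''|\le1$. Also $\eta\le C^{-L}$ and $m\ge C^L(\tau^2+\Lambda_\delta)$. In this case $\varepsilon=C^L(\tau^2+\Lambda_\delta)/(n|I|)$.*

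At the horizon $\eta T=\Theta(d^2)$ of [25], part (i) controls the gap at width $\widetilde O(kd^2)$ for any number of later tasks. Keeping the exponent in (1) bounded requires width of order $(K-k+1)^2d^4$.

## 3 Conclusions and Future Work

We determined, up to logarithms, how far test-time forgetting can exceed train-time forgetting in smooth one-hidden-layer networks. The amount is fixed by the end of the task. Later training can bring it out but cannot increase it.

Our results do not bound train-time forgetting itself, and they do not cover the ReLU activation or the exact hinge loss. The window $\tau^2/\Lambda^4<m<\tau^2$ remains open, and we do not claim that the rate for deep networks is tight. The lower bounds are worst-case constructions. It would be interesting to know whether natural task streams show the same effect.

## References

[1] J. Bourgain. Periodic nonlinear Schrödinger equation and invariant measures. *Comm. Math. Phys.*, 1994.

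[2] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.

[3] A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *J. Funct. Anal.*, 1983.

[4] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. *COLT*, 2016.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[11] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[12] I. Evron et al. Continual learning in linear classification on separable data. *ICML*, 2023.

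[13] S. Feng, F. Tramèr. Privacy backdoors: stealing data with corrupted pretrained models. *ICML*, 2024.

[15] J. Graldi, A. Breccia, G. Lanzillotta, T. Hofmann, L. Noci. The importance of being lazy: scaling limits of continual learning. *ICML*, 2025.

[16] J. Li et al. Sleeping secrets: how fine-tuning reawakens privacy risks in language models. arXiv:2610.01365, 2026.

[17] Q. Li, C. Tai, W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.

[18] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[19] S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. *ICML*, 2022.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[21] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory*, 2013.

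[22] D. Richards, I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS*, 2021.

[23] D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 2023.

[25] H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.

[26] H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. *JMLR*, 2024.

[27] J. Wenger, F. Dangel, A. Kristiadi. On the disconnect between theory and practice of neural networks. Preprint, 2023.

[28] J. Ye, Z. Zhu, F. Liu, R. Shokri, V. Cevher. Initialization matters: privacy-utility analysis of overparameterized neural networks. *NeurIPS*, 2023.

[29] G. Zheng et al. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026.

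# Appendix

## A Upper Bound: Proof of Theorem 2.1

List the samples of the first $k$ tasks as $(x_j,y_j)$, $j\in[kn]$, and put $\Phi_j=\Phi(\cdot,x_j)$. Until Section A.4 the data are fixed. A gradient step has the form

$$w(t+1)=w(t)+\sum_jc_{t,j}\nabla\Phi_j(w(t)),\qquad \sum_j|c_{t,j}|\le\omega_t,$$

where $c_{t,j}=-\frac\eta ny_jf'(y_j\Phi_j(w(t)))$ for samples of the current task, and $c_{t,j}=0$ otherwise.

### A.1 The density of the weights

The following lemma holds for any $C^2$ model.

**Lemma A.1.** *Let $B\ge1$ and $\eta\le1/(4B)$. Suppose $\|\nabla\Phi_j\|^2\le B$ and $\|\nabla^2\Phi_j\|_F\le B$ for all $j$ on an open convex set $\mathcal C$. Let $S\le kT$, and let $E$ be an event on which $w(t)\in\mathcal C$ for all $t<S$. Then the measure $\Pr(w(S)\in\cdot\,,E)$ has a density $\rho$, and on $E$,*

$$\log\rho(w(S))\le\log\gamma(w_0)+\sum_{t<S}\Big(2B\omega_t-\sum_jc_{t,j}\Delta\Phi_j(w(t))\Big), \tag{4}$$

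$$\log\rho(w(S))\le\log\gamma(w(S))+\sum_{t<S}\Big(3B\omega_t-\sum_jc_{t,j}\mathcal L\Phi_j(w(t))\Big). \tag{5}$$

*Proof.* On $\mathcal C$, the Hessian of each objective has norm at most $2B\le1/(2\eta)$. Each gradient map is therefore injective on $\mathcal C$, with nonsingular Jacobian. Let $A_t$ be $\eta$ times the Hessian of the current objective at $w(t)$. By change of variables,

$$\rho(w(S))=\gamma(w_0)\Big/\prod_{t<S}\det(I-A_t).$$

We have $\|A_t\|_F\le2B\omega_t\le1/2$ and $\operatorname{tr}A_t\le B\omega_t-\sum_jc_{t,j}\Delta\Phi_j(w(t))$. For symmetric $A$ with $\|A\|_{\rm op}\le1/2$,

$$-\log\det(I-A)\le\operatorname{tr}A+\|A\|_F^2. \tag{6}$$

This gives (4). To obtain (5), sum the inequalities

$$\log\gamma(w(t))-\log\gamma(w(t+1))\le\sum_jc_{t,j}\langle w(t),\nabla\Phi_j(w(t))\rangle+B\omega_t. \qquad\square$$

Under Assumption 1, the Hessian of $\Phi_j$ is block diagonal with blocks $m^{-1/2}a_i\phi''(\langle w^i,x_j\rangle)x_jx_j^\top$. Hence the lemma applies on the whole space with $B=1$, and $|\Delta\Phi_j|\le\sqrt m$.

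A *code* of length $N$ is a sequence $\pi\in(\{\pm1\}\times[kn])^N$. Write $H=H(m,\tau)$.

**Proposition A.2.** *There is an integer $N\le5H$, depending only on $m$ and $\tau$, with the following property. To each code $\pi$ of length $N$ one can assign a probability density $q_\pi$ that depends on the data only through the inputs indexed in $\pi$. For every dataset there is an event $E$ with $\Pr(\{\tau_k\le\tau\}\setminus E)\le\delta$ such that the density of $\Pr(w_k\in\cdot\,,E)$ satisfies*

$$\rho\le e^{H_0}\max_\pi q_\pi,\qquad H_0=C\big(H+\log(kn/\delta)\big).$$

In both regimes we fix a trajectory, draw $\pi$ at random, and bound $\mathbb E_\pi\log q_\pi(w_k)$ from below. We use the following fact: if $\sum_j|\alpha_j|\le1$, there is a random signed index $(s,J)$ with $\mathbb E[s\mathbf 1\{J=j\}]=\alpha_j$ for all $j$.

### A.2 Proof of Proposition A.2 for $m<\tau^2$

Let $E=\{\tau_k\le\tau\}$, $r=\lceil\tau/\sqrt m\rceil$ and $N=mr\le2\tau\sqrt m$. A code assigns $r$ signed inputs to each neuron. Let $u_\pi^i$ be their sum, and set $q_\pi(w)=\gamma(w-u_\pi)$.

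On $E$, the displacement $u^i=w_k^i-w_0^i$ is a linear combination of the $x_j$ whose coefficients have absolute sum at most $\tau/\sqrt m\le r$. We can therefore draw the entries of $\pi$ independently so that $\mathbb E u_\pi^i=u^i$ and $\mathbb E\|u_\pi^i-u^i\|^2\le r$. Then

$$\mathbb E_\pi\log q_\pi(w_k)=\log\gamma(w_0)-\tfrac12\mathbb E\|u_\pi-u\|^2\ge\log\gamma(w_0)-N/2.$$

By (4), $\log\rho(w_k)\le\log\gamma(w_0)+3\tau\sqrt m$. Hence $\rho\le e^{4\tau\sqrt m}\max_\pi q_\pi$. $\square$

### A.3 Proof of Proposition A.2 for $m\ge\tau^2$

Let $N=\lfloor4\tau\rfloor+1\le5\tau$ and $\kappa=m^{-1/2}$, so that $N\kappa\le5$.

**The densities.** For a code $\pi=(s_b,j_b)_{b\le N}$ and a point $w$, define

$$v_N=w,\qquad v_{b-1}=v_b-\tfrac{s_b}2\nabla\Phi_{j_b}(v_b).$$

Each step differs from the identity by a $\frac12$-Lipschitz map, so it is a diffeomorphism of weight space. Therefore

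$$q_\pi(w)=\gamma(v_0)\prod_b\det\big(I-\tfrac{s_b}2\nabla^2\Phi_{j_b}(v_b)\big)$$

is a probability density. Expanding $\|v_{b-1}\|^2$ and using (6) gives

$$\log q_\pi(w)\ge\log\gamma(w)-\sum_b\tfrac{s_b}2\mathcal L\Phi_{j_b}(v_b)-N. \tag{7}$$

**The random code.** Fix a trajectory with $\tau_k\le\tau$. Split its steps into $N$ consecutive, possibly empty blocks $[t_{b-1},t_b)$, each of effort at most $1/2$. This is possible because $\omega_t\le1/4$: close a block as soon as its effort reaches $1/4$.

Let $\bar c_{b,j}$ be the sum of $c_{t,j}$ over block $b$. Draw the pairs $(s_b,j_b)$ independently with $\mathbb E[\frac{s_b}2\mathbf 1\{j_b=j\}]=\bar c_{b,j}$, and start from $v_N=w_k$. Since $v_b$ is independent of $(s_b,j_b)$, inequalities (5) and (7) give

$$\log\rho(w_k)-\mathbb E_\pi\log q_\pi(w_k)\le8\tau+\sum_b\sum_{t_{b-1}\le t<t_b}\sum_jc_{t,j}\big(\mathbb E\mathcal L\Phi_j(v_b)-\mathcal L\Phi_j(w(t))\big). \tag{8}$$

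**Comparing the two paths.** Fix a neuron $i$. Put $e_b=v_b^i-w^i(t_b)$ and $V_j(u)=a_i\phi'(\langle u,x_j\rangle)x_j$. The field $V_j$ and its first two derivatives have norm at most $1$. Within a block, the neuron moves by at most $\kappa$. Hence $e_N=0$ and

$$e_{b-1}=e_b-\kappa\sum_j\bar c_{b,j}\big(V_j(v_b^i)-V_j(w^i(t_b))\big)+r_b+\mu_b.$$

Here $r_b$ is deterministic with $\|r_b\|\le\kappa^2$, while $\|\mu_b\|\le\kappa$ and $\mathbb E[\mu_b\mid v_b]=0$. Using the Lipschitz bound on $V_j$ and then its Taylor expansion at $w^i(t_b)$, we get

$$\mathbb E\|e_{b-1}\|^2\le(1+C\kappa)\mathbb E\|e_b\|^2+C\kappa^2,$$

$$\|\mathbb Ee_{b-1}\|\le(1+\kappa)\|\mathbb Ee_b\|+\kappa\,\mathbb E\|e_b\|^2+\kappa^2.$$

Since $N\kappa\le5$, the first recursion gives $\mathbb E\|e_b\|^2\le C\kappa$. The second then gives $\|\mathbb Ee_b\|\le C\kappa$.

Now $\mathcal L\Phi_j(w)=\kappa\sum_ia_i\chi_j(\langle w^i,x_j\rangle)$, where

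$$\chi_j(z)=\|x_j\|^2\phi''(z)-z\phi'(z),\qquad |\chi_j'(z)|,\,|\chi_j''(z)|\le3+|z|.$$

All the points $v_b^i$ and $w^i(t)$ lie within distance $C$ of $w_0^i$. Expand $\chi_j$ at $\langle w^i(t_b),x_j\rangle$ and use the two moment bounds. For $t$ in block $b$, this yields

$$|\mathbb E\mathcal L\Phi_j(v_b)-\mathcal L\Phi_j(w(t))|\le C(1+Z_j),\qquad Z_j=\frac1m\sum_i|\langle w_0^i,x_j\rangle|.$$

So the right side of (8) is at most $C\tau(1+\max_jZ_j)$.

Each $Z_j$ has mean at most $1$ and is $\kappa$-Lipschitz in $w_0$. By Gaussian concentration, $\max_jZ_j\le1+\kappa\sqrt{2\log(kn/\delta)}$ with probability at least $1-\delta$. Let $E$ be the intersection of this event with $\{\tau_k\le\tau\}$. Since $\tau\kappa\le1$, the proposition follows. $\square$

### A.4 From domination to generalization

Condition on $\Xi$, so that $h$ is a fixed function of the weights. Let $M=n|I|$. For $u>0$, call a pair (data, $w$) *bad* if $h=\mathcal A(w,\Xi)$ satisfies

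$$|R_I(h)-\widehat R_I(h)|>\sqrt{2R_I(h)u/M}+(u+N)/M.$$

Fix a code $\pi$. Draw the data, and then draw $w\sim q_\pi$. Conditionally on $w$ and the samples indexed in $\pi$, the other samples are independent with their original laws. The losses of those in the tasks $I$ have total variance at most $MR_I(h)$. The indexed samples contribute at most $N/M$ to the gap. By Bernstein's inequality, the pair is bad with probability at most $2e^{-u}$.

Now bound the maximum in Proposition A.2 by a sum and integrate over the data. The probability that $\tau_k\le\tau$ and (data, $w_k$) is bad is at most

$$\delta+2e^{H_0}(2kn)^Ne^{-u}.$$

Choose $u=H_0+N\log(2kn)+\log(2/\delta)$, and then replace $\delta$ by $\delta/2$ throughout. Outside an event of probability $\delta$, the condition $\tau_k\le\tau$ implies $|R_I-\widehat R_I|\le C(\sqrt{R_I\varepsilon}+\varepsilon)$. This gives $R_I\le2\widehat R_I+C\varepsilon$, and (3) follows. $\square$

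## B Lower Bound: Proof of Theorem 2.2

Put $\Gamma=nkT$ and $\zeta=\Gamma^{-20}$. Then $\Lambda=\log\Gamma$ and $\eta\ge1/\Gamma$. We call a quantity *negligible* if it is $O(e^{-c\Lambda^{3/2}})$. Since $\Lambda\ge C$, such a quantity is smaller than each fixed power of $1/\Gamma$ used below.

Fix a smooth odd function $g$ with $0\le g'\le1$, such that $g(z)=z$ on $[-\frac12,\frac12]$ and $g=1$ on $[2,\infty)$. Then $\min\{|z|,\frac12\}\le|g(z)|\le|z|$.

Both constructions have *erasing* inputs of norm one and *writing* inputs of norm $O(\zeta)$. Each task before the $k$th is uniform on the erasing inputs. Task $k$ draws a writing input with probability $p\le1/2$, and a uniform erasing input otherwise.

### B.1 Erasing a coordinate

**Lemma B.1.** *Let $S=kT$ and $z_{t+1}=z_t-\beta_tg(z_t)+b_t$. Suppose $c\Lambda^2/S\le\beta_t\le1$, $|z_0|\le C\sqrt\Lambda$ and $\sum_t|b_t|\le1$. Then $|z_t|\le|z_0|+1$ for all $t$. Moreover, up to negligible errors,*

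$$|z_t|\le\sum_s|b_s|\quad(t\ge S/2),\qquad z_S=\sum_{S/2\le t<S}\alpha_tb_t,$$

*where $\alpha_t\ge0$ and $\alpha_{S-1}=1$.*

*Proof.* The first claim follows from $|z-\beta_tg(z)|\le|z|$. It allows us to write $z_{t+1}=(1-\beta_t')z_t+b_t$ with $c\Lambda^{3/2}/S\le\beta'_t\le1$. The product of the factors $1-\beta'_t$ over either half of the steps is negligible. Unroll the recursion from time $0$ for the second claim, and from time $\lceil S/2\rceil$ for the third. $\square$

### B.2 A construction for every width

Take $\phi(z)=z$ and $f'(u)=g(u-3)$. Then $\Phi(w,x)=\langle\vartheta,x\rangle$ with $\vartheta=m^{-1/2}\sum_ia_iw^i$. The vector $\vartheta$ starts as a standard Gaussian and follows gradient descent with step size $\eta$.

Let $r=\lfloor\min\{\tau,n\}/\Lambda^2\rfloor$, so that $r\ge\Lambda^2/2$. The erasing inputs are orthonormal vectors $e_1,\dots,e_r,e',e''$. The writing inputs are

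$$x_{\sigma,q}=\zeta\big(\sigma(e_q-e')+2e''-e'\big),\qquad \sigma=\pm1,\quad q\in[r],$$

with $q$ uniform. All labels in the first $k$ tasks are $+1$. For (a), take $p=1/2$ and $\sigma$ uniform. For (b), take $p=r/(4n)$ and $\sigma=+1$. Let $Y_q$ be the sum of $\sigma$ over the writing samples with index $q$.

With probability at least $1-\Gamma^{-3}$, all initial coordinates of $\vartheta$ are at most $C\sqrt\Lambda$ in absolute value, and every erasing input has frequency at least $1/(12r)$ in each of the $k$ datasets. In case (b), we may also assume there are at most $r/2$ writing samples. We work on this event.

**The first $k$ tasks.** Each coordinate of $\vartheta$, minus $3$, satisfies Lemma B.1 with $\sum_t|b_t|\le\Gamma\zeta$. Outputs on writing inputs stay below $1$, so $f'=-1$ there. The forcing on coordinate $q$ during task $k$ is therefore $\eta\zeta Y_q/n$. Up to a negligible error, at the end of task $k$,

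$$\langle\vartheta,e_q\rangle=3+\kappa_qY_q,\qquad \kappa_q\ge\kappa_0:=\eta\zeta/n.$$

All coordinates are within $0.1$ of $3$. Hence every input in the support has positive output, and both errors vanish.

**The later tasks.** For $v\in\{e',e''\}$, first use $\Gamma$ copies of the point mass at $(v,+1)$. They bring $\langle\vartheta,v\rangle$ negligibly close to $3$. Next, for $0\le s\le2$, use $\Gamma$ copies of the point mass at $(sv/(\Gamma\eta T),\pm1)$. They shift this coordinate by exactly $\pm s$, because $f'=-1$ throughout.

In this way we set $\langle\vartheta,e'\rangle=3+\kappa_0/2$ and $\langle\vartheta,e''\rangle=(3+\kappa_0/2)/2$. The erasing inputs remain correctly classified. Up to a negligible error,

$$\Phi(w_K,x_{\sigma,q})=\zeta\sigma(\kappa_qY_q-\kappa_0/2).$$

**The errors.** In case (a), exactly one of $x_{+1,q}$ and $x_{-1,q}$ is classified correctly, and it was sampled at least as often as the other. The test error is $1/4$. The training error is $\sum_q(n_q-|Y_q|)/(2n)$, where $n_q$ counts the writing samples with index $q$. Comparing second and fourth moments gives $\mathbb E|Y_q|\ge c\sqrt{n/r}$. The expected gap is thus at least $c\sqrt{r/n}-O(\Gamma^{-3})$.

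In case (b), a writing input is classified correctly exactly when it was sampled. The training error is zero, and the test error is at least $p/2=r/(8n)$.

This proves the theorem for $m\ge\tau^2$. It also proves (b) for $m<\Lambda^4$, since then $H\le\tau\Lambda^2$.

### B.3 Narrow networks: the first $k$ tasks

Now let $m\le\tau^2/\Lambda^4$. In case (b), assume also that $m\ge\Lambda^4$. Take $f(u)=1-u$ and $\phi(z)=c_0\int_0^zg$, with $c_0\le1$ small enough for Assumption 1. Put $\lambda=c_0\eta/\sqrt m\ge c_0\Gamma^{-2}$. The neurons do not interact: in one step, a neuron $u$ of sign $a$ moves by the sample average of

$$\lambda\,a\,y\,g(\langle u,x\rangle)\,x. \tag{9}$$

Let $r=\lfloor\min\{\tau/\sqrt m,n\}/\Lambda^2\rfloor\ge1$. We use orthonormal vectors $e_q$, $e_{q,j}$ and $e_\pm$, where $q\in[r]$ and $j\in[\Gamma^6]$. The erasing inputs are the $e_q$. The writing inputs are

$$x_{q,j}=\zeta(e_q+e_{q,j}),$$

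with $(q,j)$ uniform. All labels in the first $k$ tasks are $-1$. Take $p=\frac12$ in case (a), and $p=\frac12\min\{1,mr/(n\Lambda^2)\}$ in case (b).

Let $J_q$ be the set of $j$ for which $x_{q,j}$ is sampled. Put

$$\xi^i_{q,j}=\langle w_0^i,e_{q,j}\rangle,\qquad \Sigma_q^i=\sum_{j\in J_q}\xi^i_{q,j}.$$

We have $pn/r\ge\Lambda^2/2$ and $m\le\Gamma^2$. By Chernoff and union bounds, the following hold with probability at least $1-\Gamma^{-3}$, and we work on this event.

- Each $e_q$ has frequency at least $1/(4r)$ in each of the $k$ datasets.
- No writing input occurs twice, and each $|J_q|$ is within a factor $2$ of $pn/r$.
- All initial coordinates are at most $C\sqrt\Lambda$ in absolute value.
- All initial coordinates along $e_q$ and $e_\pm$, and all the $\Sigma_q^i$, are at least $\Gamma^{-7}$ in absolute value.

Writing samples move any coordinate by at most $\lambda\zeta$ per step. In particular, the coordinate of neuron $i$ along $e_{q,j}$ stays within $\Gamma\zeta$ of $\xi^i_{q,j}$. Let $z_t=\langle w^i(t),e_q\rangle$.

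**Positive neurons.** Lemma B.1 applies with $\beta_t\ge\lambda/(4r)$. The preactivations on writing inputs stay in $[-\frac12,\frac12]$, where $g$ is linear. The forcing vanishes before task $k$. For the steps $t\ge kT/2$ of task $k$, it is

$$b_t=-\frac{\lambda\zeta^2}n\sum_{j\in J_q}\big(z_t+\langle w^i(t),e_{q,j}\rangle\big)=-\frac{\lambda\zeta^2}n\big(\Sigma_q^i+O(\Gamma^{-18})\big).$$

The last claim of Lemma B.1 now gives

$$\operatorname{sign}(z_{kT})=-\operatorname{sign}(\Sigma_q^i),\qquad \Gamma^{-C}\le|z_{kT}|\le1. \tag{10}$$

**Negative neurons.** For these neurons the erasing input is repelling, and it dominates the forcing:

$$|z_{t+1}|\ge|z_t|+\frac{\lambda}{8r}\min\{|z_t|,\tfrac12\}.$$

Since $|z_0|\ge\Gamma^{-7}$ and $\lambda kT/r\ge c_0\Lambda^2$, we get $c\Lambda^2\le|z_{kT}|\le\Gamma$.

On every input in the support of task $k$, each negative neuron thus has a larger absolute preactivation than each positive neuron. The activation is even and strictly increasing in $|z|$. Hence $\Phi(w_k,x)<0$ on the support, and $R_k(w_k)=\widehat R_k(w_k)=0$.

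### B.4 Narrow networks: the later tasks

Every duration below is rounded to a multiple of $T$ steps. No choice depends on the samples or the initialization.

**Step 1: amplify the stored signs.** For each $q$, train on the point mass at $(e_q,+1)$ for $D/\lambda$ steps, where $D\in[\Gamma^{22},2\Gamma^{22}]$. The coordinate of a positive neuron follows $z\mapsto z+\lambda g(z)$. By (10), it leaves $[-2,2]$ within $C\Lambda/\lambda$ steps, and it then moves at speed $\lambda$. It ends at

$$-\operatorname{sign}(\Sigma_q^i)\,D+O(\Lambda).$$

The coordinates of negative neurons do not grow in absolute value.

**Step 2: create biases.** Train on $(e_+,+1)$ and then on $(e_-,-1)$, each for $M/\lambda$ steps, with $M$ chosen below. As in Step 1, a neuron of sign $a$ ends with component $\pm Me_a+O(\Lambda)$ in the plane of $e_+$ and $e_-$.

Negating a neuron commutes with (9). It changes neither $\Phi$ nor the products $\xi^i_{q,j}\operatorname{sign}(\Sigma^i_q)$. We may therefore assume that the component is $Me_a+O(\Lambda)$.

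Let $v$ be one of the $e_q$ or $e_{q,j}$. The input $v/2+(b_+e_++b_-e_-)/M$ now gives a neuron $u$ of sign $a$ the preactivation

$$\langle u,v\rangle/2+b_a+O(\Lambda\max|b_\pm|/M).$$

We first ignore the error term and treat $b_\pm$ as biases that we are free to choose.

**Step 3: normalize.** A *pull* of length $\ell$ on sign $a$, toward $b$ along $v$, consists of $2\ell/\lambda$ steps with label $-a$ and biases $b_a=-b/2$ and $b_{-a}=\pm\Gamma^{25}$. For neurons of sign $a$, the coordinate $z=\langle u,v\rangle$ follows

$$z\mapsto z-\tfrac\lambda2\,g\big((z-b)/2\big).$$

If it starts within $\ell/4$ of $b$, it ends within $Ce^{-c\ell}$ of $b$. If it starts farther than $\ell+4$ from $b$, it moves exactly $\ell$ toward $b$. Neurons of the other sign are translated by $\pm\ell v$. We always use pulls in pairs of equal length with opposite $b_{-a}$, so these translations cancel.

For each $q$, pull the positive neurons along $e_q$ toward $D$ and then toward $-D+\ell$, with $\ell\in[\Gamma,2\Gamma]$. Up to negligible errors, their coordinates become $-\operatorname{sign}(\Sigma^i_q)(D-\ell)$.

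Next use pairs of pulls of length about $\Gamma^{23}$ on the negative neurons. Bring each coordinate along $e_q$ to $D-\ell+1$, and each coordinate along $e_{q,j}$ to $-1-\theta$. Here $\theta=0$ in case (a), and $\theta=\Lambda/(4\sqrt m)$ in case (b).

**The ignored errors.** Step 3 has at most $\Gamma^{C}$ gradient steps, and this number does not depend on $M$. Each step moves the coordinates along $e_\pm$ by at most $\Gamma^{25}/M$. Each idealized step is $1$-Lipschitz on the pulled neurons and is locally a translation on the others. The errors therefore add, and their total is at most $\Gamma^{C}/M$. Taking $M$ to be a large enough fixed power of $\Gamma$ makes this at most $\Gamma^{-10}$ and keeps all inputs in the unit ball. In particular, $K\le\Gamma^C$.

### B.5 Narrow networks: the errors

On the support of task $k$, all final preactivations exceed $2$ in absolute value. In that range, $\phi(z)=c_0|z|+\text{const}$. Hence $\Phi(w_K,e_q)<0$, so the erasing inputs are classified correctly. For the writing inputs,

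$$\Phi(w_K,x_{q,j})=\frac{c_0\zeta\sqrt m}2\big(\theta-s_{q,j}+O(\Gamma^{-10})\big),\qquad s_{q,j}=\frac2m\sum_{i:\,a_i=1}\xi^i_{q,j}\operatorname{sign}(\Sigma^i_q).$$

Up to the error term, $x_{q,j}$ is classified correctly exactly when $s_{q,j}>\theta$.

Condition on the data only, and put $\nu=|J_q|\ge2$. Gaussian regression of $\xi^i_{q,j}$ on $\Sigma_q^i$ gives

$$s_{q,j}\overset d=\begin{cases}\sqrt{2/m}\,Z,& j\notin J_q,\\[2pt] U/\sqrt\nu+\sqrt{2(1-1/\nu)/m}\,Z,& j\in J_q.\end{cases}$$

Here $Z$ is standard Gaussian, and $U$ is an independent average of $m/2$ absolute values of standard Gaussians.

**Case (a).** An unsampled writing input is misclassified with probability at least $\frac12-O(\Gamma^{-3})$. We have $\Pr(U\ge\frac14)\ge c$ and $\nu\le n/r$. So a sampled writing input is misclassified with probability at most

$$\tfrac12-c\min\{1,\sqrt{mr/n}\}+O(\Gamma^{-3}).$$

The sampled writing inputs carry test mass at most $n\Gamma^{-6}$. Since $p=1/2$ and $mr/n\ge\varepsilon_*/(2\Lambda^2)$, the expected gap is at least $c\sqrt{\varepsilon_*}/\Lambda$.

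**Case (b).** Here $\nu\le m/\Lambda^2$ and $m\ge\Lambda^4$. With probability at least $1-\Gamma^{-3}$, we have $U\ge1/2$ and $|Z|\le C\sqrt\Lambda$ for all $(q,j)$. Sampled inputs then have

$$s_{q,j}\ge2\theta-C\sqrt{\Lambda/m}\ge3\theta/2,$$

and unsampled inputs have $s_{q,j}\le C\sqrt{\Lambda/m}\le\theta/2$. Therefore

$$\widehat R_k(w_K)=0,\qquad R_k(w_K)\ge p(1-n\Gamma^{-6})\ge c\,\varepsilon_*/\Lambda^4.$$

Finally, if $m\ge2\Lambda^4$ and $\tau\sqrt m\ge2n\Lambda^4$, then $mr\ge n\Lambda^2$. In that case $p=1/2$ and $R_k(w_K)\ge0.49$. $\square$

## C Quadratic and Deep Networks: Proof of Theorem 2.7

Fix the data. Suppose Lemma A.1 applies on $\mathcal C$, and that each summand in (5) is at most $H_0/(kT)$ whenever $w(t)$ lies in a set $\mathcal G\subseteq\mathcal C$. Let $E_t$ be the event that $w(s)\in\mathcal G$ for all $s<t$. By (5), for every measurable $A$ and every $t\le kT$,

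$$\Pr(w(t)\in A,\,E_t)\le e^{H_0}\gamma(A).$$

Taking $A=\mathcal G^c$ and summing over the first exit time gives

$$\Pr(E_{kT}^c)\le kT\,e^{H_0}\gamma(\mathcal G^c). \tag{11}$$

If this is at most $\delta/2$, then Section A.4 applies with $N=0$ and the single density $\gamma$. It gives (3) with $\varepsilon=(H_0+\log(4/\delta))/(n|I|)$. It remains to choose $\mathcal G$.

**Part (i).** Let

$$\mathcal G=\mathcal C=\Big\{w:\sum_i\langle w^i,x_j\rangle^2<4m\text{ for all }j\Big\}.$$

Then $\gamma(\mathcal G^c)\le kn\,e^{-m/2}$, and Lemma A.1 applies with $B=4$. Since the signs are balanced, $\Delta\Phi_j=0$ and $\mathcal L\Phi_j=-2\Phi_j$. Convexity gives $-uf'(u)\le f(0)-f(u)\le1$. Each summand in (5) is thus at most $14\eta$, and we may take $H_0=14\tau$. The width condition makes (11) at most $\delta/2$.

**Part (ii).** Let $\mathcal C$ be the set on which $\|W_1x_j\|<3\sqrt m$ for all $j$ and $\|W_l\|_{\rm op}<3\sqrt m$ for all $l\ge2$. It is convex, and $\gamma(\mathcal C^c)\le(kn+L)e^{-m/2}$.

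Fix a training input and write $u_l=\phi(z_l)$. Let $J_l$ be the operator norm of the Jacobian $Dz_l$ with respect to all weights. Let $\beta_l=\sup_{\|v\|\le1}\|\nabla^2\langle v,z_l\rangle\|_F$. On $\mathcal C$ we have $J_1\le1$, $\beta_1=0$, and

$$\|u_l\|\le\sqrt m+\|z_l\|,\qquad \|z_{l+1}\|\le3\|u_l\|,$$

$$J_{l+1}\le\|u_l\|/\sqrt m+3J_l,\qquad \beta_{l+1}\le2J_l+3J_l^2+3\beta_l.$$

To check the last inequality, put $v'=W_{l+1}^\top v/\sqrt m$, so that $\|v'\|\le3$. The Hessian block in $W_{l+1}$ alone vanishes. Each of the two mixed blocks has Frobenius norm at most $\|Du_l\|_F/\sqrt m\le J_l$. The remaining block is

$$Dz_l^\top\operatorname{diag}\big(v'\odot\phi''(z_l)\big)Dz_l+\sum_iv_i'\,\phi'(z_{l,i})\nabla^2z_{l,i},$$

whose Frobenius norm is at most $3J_l^2+3\beta_l$.

The chain rule for $\mathcal L$ gives

$$\mathcal Lz_1=-z_1,\qquad \mathcal Lu_{l,i}=\phi'(z_{l,i})\,\mathcal Lz_{l,i}+\phi''(z_{l,i})\|\nabla z_{l,i}\|^2,\qquad \mathcal Lz_{l+1}=\frac{W_{l+1}(\mathcal Lu_l-u_l)}{\sqrt m}.$$

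By induction, there is $B=C^L$ such that Lemma A.1 applies on $\mathcal C$ and $\|\mathcal Lu_L-u_L\|^2\le Bm$. The latter bound uses only the constraints on $W_1,\dots,W_L$. Under $\gamma$, and conditionally on such matrices, $\mathcal L\Phi_j$ is therefore a centered Gaussian with variance at most $B$.

Let $\theta=CB(\tau+\sqrt{\Lambda_\delta})$ and $\mathcal G=\mathcal C\cap\{\max_j|\mathcal L\Phi_j|\le\theta\}$. Then

$$\gamma(\mathcal G^c)\le(kn+L)e^{-m/2}+2kn\,e^{-\theta^2/(2B)},$$

and we may take $H_0=(3B+\theta)\tau\le C^L(\tau^2+\Lambda_\delta)$. When the constants in $\theta$ and in the width condition are large enough, (11) is at most $\delta/2$. $\square$
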